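# Optimal Regret for Private Universal Prediction under Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider predicting an arbitrary sequence of $T$ records, such as the documents of $T$ users, nearly as well in log loss as the best of $N$ given models. Bayes' rule does so with regret $\ln N$. When the published predictions must be differentially private (DP), known algorithms have regret polynomial in $T$ or in $N$. We determine the minimax regret up to factors polylogarithmic in $T$. It is $\ln^3N/\varepsilon$ under $\varepsilon$-DP and $\ln^{5/2}N/\sqrt\rho$ under $\rho$-concentrated DP, whenever these are below the trivial bound $T\ln N$. One predictor attains these rates against every model of an infinite list, with $N$ replaced by the model's position. For i.i.d. records the $\varepsilon$-DP rate is $\ln^2N/\varepsilon$, so privacy separates individual sequences from i.i.d. data. The upper bounds boost a weak predictor that gives the models random handicaps. The lower bounds use documents over a shrinking vocabulary.

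## 1 Introduction

Language models and compressors are judged by their log loss, whose expected excess is a KL divergence. With these applications in mind, Ye, Feldman and Talwar [YFT25] determined the per-instance KL error of privately estimating a distribution from i.i.d. tokens.

Real text is not i.i.d., a user contributes a whole document, and useful models are much richer than token frequencies. Without privacy, one theorem handles all three issues. On every sequence of documents, the Bayes mixture loses at most $\ln(1/\pi_i)$ in total to a model of prior weight $\pi_i$. This is the basis of universal compression [CL06]. We ask what replaces it under differential privacy.

**Definition (Privacy [DMNS06, BS16]).** Two sequences are *neighbors* if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all neighbors $x,x'$ and events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if, for every $\alpha>1$, the order-$\alpha$ Rényi divergence between $\mathcal A(x)$ and $\mathcal A(x')$ is at most $\alpha\rho$.

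**Problem Setting.** The *models* $p_1,p_2,\dots$ are known distributions on a countable alphabet. In round $t$, a predictor $\mathcal A$ publishes a distribution $q_t$ and then receives a record $x_t$. Privacy applies to the entire output $(q_1,q_2,\dots)$. The regret against model $i$ is

$$\mathrm{Reg}_T(\mathcal A,i)=\sup_{m\le T}\ \sup_{x_1,\dots,x_m}\ \mathbb E\sum_{t=1}^m\ln\frac{p_i(x_t)}{q_t(x_t)},$$

where the records range over the support of $p_i$. The sequence is arbitrary but fixed in advance. No model needs to fit it, and likelihood ratios may be unbounded. A *mixture predictor* publishes weights $w_t$ and predicts $q_t=\sum_iw_t(i)p_i$. Throughout, $N,T\ge2$ and $\varepsilon,\rho\in(0,1]$.

**Known Results (and Their Limitations).** After smoothing, our problem is a case of private prediction from experts. Three kinds of guarantees are available.

- *Rarely switching algorithms* have regret $\tilde O(\sqrt T+T^{1/3}\varepsilon^{-2/3})$ [AFKT23a, AKLT24]. This is polynomial in $T$.
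- *Noisy cumulative losses or gradients* give regret polynomial in $N$ [ST13, AS17]. But $N$ is exponential in the number of model parameters.
- *Realizable sequences*, on which some expert has zero loss, admit polylogarithmic regret [AFKT23b]. Here that would require one model to be best on every single record.

To our knowledge, no private predictor was known to have regret polylogarithmic in both $N$ and $T$.

**Our Main Contributions.**

- We construct such a predictor. It competes with all models of an infinite list at once (Theorem 3).
- We prove matching lower bounds against all $\varepsilon$-DP and all zCDP predictors, and against $(\varepsilon,\delta)$-DP mixture predictors (Theorem 2).
- We show that i.i.d. records are easier by a factor of $\ln N$ under $\varepsilon$-DP (Theorem 1).

| Records | Privacy | Minimax regret | Reference |
|---|---|---|---|
| i.i.d. or arbitrary | none | $\ln N$ | [CL06] |
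| i.i.d. | $\varepsilon$-DP | $\ln^2N/\varepsilon$ | Section 2 |
| arbitrary | $\varepsilon$-DP | $\ln^3N/\varepsilon$ | Theorems 2, 3 |
| arbitrary | $\rho$-zCDP | $\ln^{5/2}N/\sqrt\rho$ | Theorems 2, 3 |
| arbitrary | $(\varepsilon,\delta)$-DP mixtures, $\delta\le\frac1{200T}$ | $\ln^{5/2}N/\varepsilon$ | Theorems 2, 3 |

*Table 1: Rates for large $N$, up to powers of $\ln T$ and $\ln(1/\delta)$. All are capped at $T\ln N$.*

### 1.1 Technical Contributions

**Boosting a Private Weak Predictor.** We build a *layer* that takes any public predictor and removes a $1/O(\ln(NT))$ fraction of its regret, as long as that regret is large. The layer works in epochs and forgets all records when an epoch ends. Its privacy cost therefore does not depend on how often it switches models. We then stack layers, as in online boosting [BHKL15] and memory-bounded expert algorithms [PZ23].

**Catching a Model Before Its Run Ends.** Selecting the current leader fails, because each leader may stop gaining just as it becomes visible. We instead give each model a random handicap. With constant probability, the first model to reach a threshold then goes on to a higher one before any rival arrives. Related properties of exponential perturbations appear in [KV05, MPX13]. Under log loss, following a wrong model is cheap: a noisy two-way Bayes rule loses only about its noise level, however long it runs.

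**Lower Bounds from a Shrinking Vocabulary.** In our hard sequences, half of the surviving rare words die after each phase, so knowledge of the vocabulary quickly becomes useless. Privacy bounds the total information released about the vocabulary, and we show that the phases must share this total. For pure DP we count Shannon information. For the weaker notions we use fingerprinting [BUV14, CWZ23], with an exponentially decaying prior as in [SU17] and a Fisher information bound as in [CCV24].

### 1.2 Other Related Works

The closest algorithm is the realizable-case method of [AFKT23b], which also alternates threshold tests with the exponential mechanism. Its analysis uses realizability to bound the number of switches. Privately tracking the leader itself requires polynomial error [JRSS23], and our predictor does not attempt it.

Under stochastic assumptions, related private problems include hypothesis selection in total variation [BKSW19], gap-dependent regret [CC26], learning Markov chains [GGU26], and person-level distribution learning [KMMMU26].

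## 2 The Cost of Privacy for I.I.D. Records

**Smoothing.** For $N$ models, write $z_t=(p_i(x_t))_{i\le N}$. Let $u_i=(1-\frac1{2T})e_i+\frac1{2NT}\mathbf 1$, and let $\mathcal W$ be the convex hull of $u_1,\dots,u_N$. Using the weights $u_i$ instead of model $i$ costs at most $1/T$ per round. The *gain* of model $i$ over weights $w_t\in\mathcal W$ is

$$g_t(i)=\ln\frac{\langle u_i,z_t\rangle}{\langle w_t,z_t\rangle}\in[-B,B],\qquad B=\ln(2NT).\tag{1}$$

All such log-ratios are defined to be zero when $z_t=0$.

**Lower Bound.** The following example is the one used in [YFT25] to show that their neighborhood size is necessary. Let $p_i$ be the point mass at $i\in[N]$, and let every record equal a uniformly random $i$. Comparing with a fixed input by group privacy gives $\mathbb E\,q_t(i)\le e^{\varepsilon(t-1)}/N$. Round $t$ thus costs at least $\ln N-\varepsilon(t-1)$, and the total is $\Omega(\ln^2N/\varepsilon)$ once $T\ge\ln N/\varepsilon$.

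**Upper Bound.** This example is nearly the worst, even when no model is correct.

**Theorem 1.** For any $N$ models, there is an $\varepsilon$-DP mixture predictor such that, for i.i.d. records from any distribution $p$ and every $t\le T$,

$$\mathbb E\,\mathrm{KL}(p\|q_t)\le\min_i\mathrm{KL}(p\|p_i)+O\Big(\frac{\ln N\,\ln(NT)}{\varepsilon t}\Big).$$

The proof is in Appendix C. Summing over $t$ gives the second row of Table 1.

## 3 The Cost of Privacy for Individual Sequences

**Per-Model Lower Bounds.** We construct one family of models in which every large subfamily is hard.

**Theorem 2.** There is an absolute constant $r_0$ such that, for every $N$, some family of $N$ models has the following property. For every $S\subseteq[N]$ of size $r\ge r_0$,

$$\max_{i\in S}\mathrm{Reg}_T(\mathcal A,i)\ge\Omega\big(\min\{T\ln r,\ \Phi(r)\}\big),$$

where

1. $\Phi(r)=\ln^3r/\varepsilon$ if $\mathcal A$ is $\varepsilon$-DP;
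2. $\Phi(r)=\ln^{5/2}r/\sqrt\rho$ if $\mathcal A$ is $\rho$-zCDP;
3. $\Phi(r)=\ln^{5/2}r/\varepsilon$ if $\mathcal A$ is an $(\varepsilon,\delta)$-DP mixture predictor with $\delta\le1/(200T)$.

The proof is in Appendix D. The first bound is a product of three factors. The vocabulary can be halved about $\ln r$ times while one model stays good. Naming a fresh surviving word takes about $\ln r/\varepsilon$ records. Until one is named, each record costs about $\ln r$. The last two factors are those of the example in Section 2.

### 3.1 An Optimal "Catch and Follow" Predictor

Algorithm 1 is a single layer. It uses two standard tools from Appendix B: an *alarm*, which is a noisy threshold test, and a *counter*, which releases noisy prefix sums. Set $c=10^{-6}$ and $\beta=T^{-C}$, where $C$ is a sufficiently large absolute constant.

> **Algorithm 1: "Catch and Follow"**
>
> **Input:** base weights $w_t\in\mathcal W$, received online, and a scale $h\ge\max\{2B,2/c\}$. Gains are defined by (1). Alarms have noise scale $1/(4\ln(4T/\beta))$.
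>
> Set $t_0=0$, and repeat the following epoch until the records run out.
>
> 1. **Handicap.** Draw independent $E_1,\dots,E_N\sim\mathrm{Exp}(1)$. Define the scores
> $$\sigma_t(i)=\frac1h\sum_{t_0<s\le t}g_s(i)-\ln\frac{NE_i}{\beta},\qquad M_t=\max_i\sigma_t(i).$$
> 2. **Wait.** Output $w'_t=w_t$ until an alarm on $(M_t)_{t>t_0}$ with threshold $0$ fires, after round $t_1$.
> 3. **Catch.** Sample $\hat\imath=i$ with probability proportional to $e^{2\sigma_{t_1}(i)}$.
> 4. **Follow.** For $t>t_1$, output $w'_t=(1-\lambda_t)w_t+\lambda_tu_{\hat\imath}$, where
> $$\ln\frac{\lambda_t}{1-\lambda_t}=\sum_{t_1<s<t}g_s(\hat\imath)+Z_t$$
> is supplied by a counter with $\mathbb EZ_t^2=(ch/2)^2$. Stop when a new alarm on $(M_t)_{t>t_1}$ with threshold $3$ fires, after round $t_2$.
> 5. **Forget.** Set $t_0=t_2$.

The full predictor starts from uniform weights and feeds the output of each layer to the next. It halves $h$ after every $O(\ln(NT))$ layers.

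**Optimality Guarantee.** Appendix E proves the following.

**Theorem 3.**

(a) For any $N$ models, there are $\varepsilon$-DP and $\rho$-zCDP mixture predictors whose regret against every model is, respectively,

$$O\Big(\frac{\ln^3(NT)\ln^{3/2}T}{\varepsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{\ln^{5/2}(NT)\ln^{3/2}T}{\sqrt\rho}\Big).$$

(b) For any countable list of models, there are such predictors whose regret against model $i$ is, for all $i$ simultaneously,

$$O\Big(\min\Big\{T\ln(iT),\frac{\ln^3(iT)\ln^{5/2}T}{\varepsilon}\Big\}\Big)\quad\text{and}\quad O\Big(\min\Big\{T\ln(iT),\frac{\ln^{5/2}(iT)\ln^{2}T}{\sqrt\rho}\Big\}\Big).$$

Sorting the models by a prior $\pi$ gives $i\le1/\pi_i$. Thus pure privacy replaces the description length $\ln(1/\pi_i)$ by roughly its cube, divided by $\varepsilon$. The zCDP bounds also give $(\varepsilon,\delta)$-DP bounds, with $1/\sqrt\rho=O(\sqrt{\ln(e/\delta)}/\varepsilon)$ [BS16].

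**Discussions on the Bounds.** On the family of Theorem 2, part (b) is optimal model by model. Given any $\varepsilon$-DP or $\rho$-zCDP competitor, sort the models by its regret against them. Run on that list, our predictor matches the competitor on every model of rank at least $r_0$, up to powers of $\ln T$.

The proof of (a) uses only that $z_t\ge0$. It therefore covers any losses $\ell_t$ with $e^{-\ell_t}$ concave, such as scaled squared loss, by taking $z_t(i)=e^{-\ell_t(e_i)}$. If a smaller public bound $B\ge1$ holds in (1), it replaces one factor of $\ln(NT)$.

## 4 Conclusion

Logarithmic regret on individual sequences survives differential privacy, with the exponent of $\ln N$ rising from $1$ to $3$ or $5/2$. Several questions remain open. We have not determined the power of $\ln T$, and our constants are far from practical. The guarantee holds in expectation, for sequences that do not react to the predictions. The $(\varepsilon,\delta)$-DP lower bound covers only mixture predictors. Finally, the lower bounds concern a worst-case family, and structured families such as that of [YFT25] can be easier.

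## References

- [AFKT23a] H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: separations and faster rates. COLT 2023.
- [AFKT23b] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023.
- [AKLT24] H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. NeurIPS 2024.
- [AS17] N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML 2017.
- [Aud07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NIPS 2007.
- [BHKL15] A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. NIPS 2015.
- [BKSW19] M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS 2019.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
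- [CC26] T. Cesari, R. Colomboni. Optimal gap-dependent regret for private stochastic decision-theoretic online learning. arXiv:2605.29148.
- [CCV24] T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv, 2024.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
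- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [GGU26] D. Gupta, C. Guzmán, E. Ullah. Differentially private learning of Markov chains: near-optimal sample complexity for item and user level privacy. arXiv:2610.19335.
- [JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
- [KMMMU26] G. Kamath, M. Majid, A. Moitra, A. Mouzakis, J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- [LB99] J. Li, A. Barron. Mixture density estimation. NIPS 1999.
- [MPX13] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
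- [PZ23] B. Peng, F. Zhang. Online prediction in sub-linear space. SODA 2023.
- [ST13] A. Smith, A. Thakurta. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NIPS 2013.
- [SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
- [YB98] Y. Yang, A. Barron. An asymptotic property of model selection criteria. IEEE Trans. Inf. Theory, 1998.
- [YFT25] J. Ye, V. Feldman, K. Talwar. Instance-optimality for private KL distribution estimation. arXiv, 2025.

## A Tools for Lower Bounds

The facts in this section are standard. We write $I$ for mutual information and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma A.1 (Erasure).** Let $X$ have independent coordinates. Let $U$ be a uniformly random set of coordinates, independent of $(W,X)$. Then $I(W;U,X_U)\le\frac12I(W;X)$.

*Proof.* For fixed $U$, the chain rule and independence give

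$$I(W;X_U)=\sum_{i\in U}I(W,X_{U\cap[i-1]};X_i)\le\sum_{i\in U}I(W,X_{<i};X_i).$$

The last sum, taken over all $i$, equals $I(W;X)$. Average over $U$. ∎

**Lemma A.2 (Information about a rare bit).** Let $Y\sim\mathrm{Ber}(b)$ with $b\le1/2$, and let $W$ have law $Q^y$ given $Y=y$. Then $I(W;Y)\le(5+\ln\frac1b)\,b\,H^2(Q^1,Q^0)$.

*Proof.* If $dP/dQ\le V$, then $\mathrm{KL}(P\|Q)\le(2+\ln V)H^2(P,Q)$ [YB98]. With $\bar Q=bQ^1+(1-b)Q^0$, this gives

$$I(W;Y)\le b\big(2+\ln\tfrac1b\big)H^2(Q^1,\bar Q)+3H^2(Q^0,\bar Q).$$

By convexity, the two distances are at most $H^2(Q^1,Q^0)$ and $bH^2(Q^1,Q^0)$, respectively. ∎

**Lemma A.3 (Exponential prior).** Let $\phi\sim\mathrm{Exp}(1)$, and let $f$ be bounded and Lipschitz. Then

$$\mathbb Ef(\phi)=f(0)+\mathbb Ef'(\phi),\qquad\mathbb E(f(\phi)-f(0))^2\le4\,\mathbb Ef'(\phi)^2.$$

*Proof.* The identity is integration by parts. For the inequality, apply it to $(f-f(0))^2$ and use Cauchy–Schwarz. ∎

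**Lemma A.4 (Replacing one record).** Let $O,O'$ be the outputs on two neighbors, and let $|f|\le K$. Then $\mathbb Ef(O)-\mathbb Ef(O')$ is at most $\sqrt{7\rho\,\mathbb Ef(O')^2}$ under $\rho$-zCDP. It is at most $2\varepsilon\sqrt{\mathbb Ef(O')^2}+2\delta K$ under $(\varepsilon,\delta)$-DP.

*Proof.* Under zCDP the $\chi^2$-divergence is at most $e^{2\rho}-1\le7\rho$, and Cauchy–Schwarz applies. Under $(\varepsilon,\delta)$-DP, integrate the definition over the level sets of $f_+$ and $f_-$. This gives the bound $(e^\varepsilon-1)\mathbb E|f(O')|+2\delta K$. ∎

## B Useful Lemmas for Private Mechanisms

We use four published facts. In the first two, each query changes by at most $\Delta$ between neighbors.

- **Alarm** (AboveThreshold [DR14]). Draw independent Laplace variables $\nu,\nu_1,\nu_2,\dots$ of scale $b$. Fire at the first $t$ for which $M_t+\nu_t-\nu$ reaches the threshold. The firing time is $(3\Delta/b)$-DP.
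- **Exponential mechanism** [MT07]. Sampling $i\in[N]$ with probability proportional to $e^{\eta s_i}$ is $2\eta\Delta$-DP. The expected selected score is at least $\max_is_i-(\ln N)/\eta$.
- **Counter** [DNPR10, CSS11, AS17]. Suppose that neighbors differ by at most $\Delta$ in one of at most $T$ summands. For any $\zeta>0$, all prefix sums can be released online with $O(\Delta\ln^{3/2}T/\zeta)$-DP. The additive errors $Z_t$ are independent of the data and *share one marginal law*, whose second moment is $\zeta^2$. This is the binary-tree counter, with each error padded to the same number of Laplace summands.
- **Composition** [BS16]. Under adaptive composition, the parameters $\varepsilon$ add, and so do the parameters $\rho$. Every $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP.

The next lemma applies the equal-marginals argument of [KV05, AS17] to Bayes' rule.

**Lemma B.1 (Noisy two-way Bayes rule).** Fix reals $g_1,\dots,g_m$ with prefix sums $G_t$, and let $\lambda_t/(1-\lambda_t)=e^{G_{t-1}+Z_t}$. If every $Z_t$ has the law of an integrable variable $Z$, then

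$$\mathbb E\sum_{t=1}^m\ln(1-\lambda_t+\lambda_te^{g_t})\ge(G_m)_+-\ln2-\mathbb E|Z|.$$

*Proof.* The $t$-th term equals $\ln(1+e^{G_t+Z_t})-\ln(1+e^{G_{t-1}+Z_t})$. Replacing $Z_t$ by $Z$ preserves its expectation. The sum then telescopes to

$$\ln\frac{1+e^{G_m+Z}}{1+e^Z}\ge(G_m)_+-\ln(1+e^{|Z|}).\qquad∎$$

## C Deferred Proof for I.I.D. Records

*Proof of Theorem 1.* We combine greedy mixing [LB99] with a variance offset as in [Aud07].

Divide time into blocks of lengths $2^s$ for $s=0,1,\dots$, and start from uniform weights $w$. After each block, let $G(i)$ be the total gain of model $i$ over $w$ in that block. Sample $\hat\imath=i$ with probability proportional to $e^{\varepsilon G(i)/(4B)}$, and replace $w$ by $\frac14w+\frac34u_{\hat\imath}$. Each record enters one selection, so the predictor is $\varepsilon$-DP.

Fix $w$ and a block of length $n$. For a fresh record with gains $g(i)$, put $\gamma_i=\ln(\frac14+\frac34e^{g(i)})$ and $\mu_i=\mathbb E\gamma_i$. Thus selecting $i$ reduces the expected loss by $\mu_i$.

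The function $g\mapsto\ln(\frac14+\frac34e^g)-\frac34g$ has positive second derivative, and its value and slope vanish at zero. It is therefore at least $c'\min\{g^2,|g|\}$ for an absolute $c'\in(0,\frac12]$. Put $\lambda=c'/B$. Since $|\gamma_i|\le|g(i)|\le B$, we have $\frac34g(i)\le\gamma_i-\lambda\gamma_i^2$. Hence

$$\mathbb Ee^{3\lambda g(i)/4}\le\mathbb E[1+\lambda\gamma_i]\le e^{\lambda\mu_i},$$

where the first step is by $e^{y-y^2}\le1+y$ for $|y|\le\frac12$. Independence and Jensen's inequality now give $\mathbb E\max_i(\frac34G(i)-n\mu_i)\le(\ln N)/\lambda$.

Combining this with the exponential mechanism, for every fixed $i$,

$$\mathbb E\mu_{\hat\imath}\ge\tfrac34\mathbb Eg(i)-A/n,\qquad A=(1/c'+3/\varepsilon)B\ln N.$$

Let $a_s$ be the expected excess loss per round over $u_i$ in block $s$. Then $a_0\le B$ and $a_{s+1}\le a_s/4+A2^{-s}$, so $a_s\le4A2^{-s}$. The excess over $p_i$ in round $t$ is thus at most $8A/t+1/T$. ∎

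## D Deferred Proofs for Per-Model Lower Bounds

### D.1 The Hard Family

For each integer $k\ge1$, define $\vartheta:[0,\infty)\to[2^{-k},\frac12]$ as follows. It starts at $2^{-k}$, obeys

$$\vartheta'=\min\{\vartheta,\sqrt\vartheta/k\}\tag{2}$$

until it reaches $\frac12$, and is constant afterwards. It reaches $\frac12$ by time $\int_{2^{-k}}^{1/2}(\theta^{-1}+k\theta^{-1/2})\,d\theta\le3k$.

A random word has a *strength* $\phi\sim\mathrm{Exp}(1)$ and an independent *lifetime* $\tau\in\{0,1,\dots\}$, with $\Pr[\tau\ge j]=2^{-k-j}$ for $j\ge1$. It is *alive* in phase $j$ if $\tau\ge j$. Its frequency in that phase is $\theta^j=\vartheta(\phi\mathbf 1_{\tau\ge j})$. The mean $b_j=\mathbb E\theta^j$ satisfies $2^{-k}\le b_j\le\min\{2^{1-k},\frac12\}$.

**The models.** A record is a triple $(k,j,y)$ with $1\le j\le k$ and $y\in\{0,1\}^N$. We view $y$ as the set of words in a document. Model $p_i$ picks $(k,j)$ with probability $1/(k^2(k+1))$. It then draws independent bits, with mean $\frac12$ for $y_i$ and mean $b_j$ for the others.

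**The records.** Given $S$, take $k=\lfloor(\ln r)/5\rfloor$. By the choice of $r_0$, we may assume that $k$ is large. For a phase length $n$ to be chosen, we generate $m=\min\{T,nk\}$ records. Round $t$ belongs to phase $j=\lceil t/n\rceil$.

Draw independent pairs $\xi_i=(\phi_i,\tau_i)$ for $i\in S$. Given $\xi$, let $x_t=(k,j,y_t)$, where all bits $y_{ti}$ are independent. Their means are $\theta_i^j$ for $i\in S$ and $b_j$ otherwise. Under the marginal law $P_t$ of $x_t$, the bits are i.i.d. $\mathrm{Ber}(b_j)$. Therefore

$$\ln\frac{p_i(x_t)}{P_t(x_t)}\ge y_{ti}(k-1)\ln2-\ln(4k^3).$$

A word has $\tau_i\ge k$ and $\phi_i\ge3k$ with probability $4^{-k}e^{-3k}$. Since $r\ge e^{5k}$, some word in $S$ has both properties with probability at least $0.9$. Let $i^*$ be such a word, or any element of $S$ if there is none. Then $\mathbb Ey_{ti^*}\ge0.45$, so $\mathbb E\ln(p_{i^*}(x_t)/P_t(x_t))\ge0.3k$. It follows that

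$$\max_{i\in S}\mathrm{Reg}_T(\mathcal A,i)\ge0.3km-\mathrm{Adv},\qquad\mathrm{Adv}:=\sum_{t=1}^m\mathbb E\ln\frac{q_t(x_t)}{P_t(x_t)}.\tag{3}$$

In the three cases of Theorem 2 we take, respectively,

$$n=\Big\lfloor\frac k{10\varepsilon}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sqrt{k/\rho}}{20}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sqrt k}{300\varepsilon}\Big\rfloor.$$

We show that $\mathrm{Adv}\le0.2km$ in each case. By (3), the regret is then at least $0.1k\min\{T,nk\}$, which proves the theorem.

Below, $O$ denotes the entire output. By Gibbs' inequality, $\mathrm{Adv}\le\sum_tI(q_t;x_t)$.

### D.2 Pure DP

Let $O_j$ be the predictions made in phases $1,\dots,j$, and put $I_j=I(O_j;\theta^j)$, where $\theta^j=(\theta^j_i)_{i\in S}$. Set $I_0=0$. In phase $j$, the record $x_t$ is independent of $q_t$ given $\theta^j$. Hence $I(q_t;x_t)\le I_j$.

For $j\ge1$, the vector $\theta^{j+1}$ arises from $\theta^j$ by resetting each coordinate to $2^{-k}$ according to a fresh fair coin. Therefore

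$$I_{j+1}=I(O_j;\theta^{j+1})+I(O_{j+1};\theta^{j+1}\mid O_j)\le\tfrac12I_j+I(O_{j+1};\xi\mid O_j),$$

where the inequality is by Lemma A.1. It holds trivially for $j=0$. Summing gives $\sum_jI_j\le2I(O;\xi)$.

For any fixed input $x^0$, group privacy gives

$$I(O;\xi)\le\mathbb E\,\mathrm{KL}(\mathcal A(x)\|\mathcal A(x^0))\le\varepsilon m.$$

Thus $\mathrm{Adv}\le2n\varepsilon m\le0.2km$. ∎

### D.3 A Fingerprinting Inequality

For $i\in S$, let $\psi_t(i)=\partial_{\phi_i}\ln\Pr[y_{ti}\mid\xi]$. Given $\xi$, these variables are independent and centered. By (2), they satisfy $|\psi_t(i)|\le1$ and have variance at most $\vartheta'^2/(\vartheta(1-\vartheta))\le2/k^2$.

**Lemma D.1.** Condition on $\xi$, and let $v=v(O)\in\mathbb R^S$ be bounded. For every $t$,

$$\mathbb E\langle v,\psi_t\rangle\le\begin{cases}k^{-1}\sqrt{14\rho\,\mathbb E\|v\|_2^2}&\text{under }\rho\text{-zCDP},\\[2pt]3\varepsilon k^{-1}\sqrt{\mathbb E\|v\|_2^2}+2\delta\sup\|v\|_1&\text{under }(\varepsilon,\delta)\text{-DP}.\end{cases}$$

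*Proof.* Let $O'$ be the output when $x_t$ is replaced by an independent copy. It has the law of $O$ and is independent of $\psi_t$. So $\langle v(O'),\psi_t\rangle$ has mean zero and second moment at most $2\mathbb E\|v\|_2^2/k^2$. Apply Lemma A.4 to $f=\langle v(\cdot),\psi_t\rangle$ conditionally on both inputs, and average using Jensen's inequality. ∎

### D.4 Concentrated DP

For $i\in S$, let $d_i(\xi)$ be the squared Hellinger distance between the law of $O$ given $\xi$ and its law after $\phi_i$ is changed to zero. We bound the advantage by these distances, and then bound their sum.

**Step 1: the phases share the total distance.** The bits of $y_t$ are marginally independent. Given $\xi_{-i}$, the bits other than $y_{ti}$ are independent of $(q_t,y_{ti})$. Bits outside $S$ are independent of everything else. The chain rule thus gives

$$I(q_t;x_t)=\sum_iI(q_t,y_{t,<i};y_{ti})\le\sum_{i\in S}I(q_t;y_{ti}\mid\xi_{-i}).$$

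Fix $i$, $\xi_{-i}$, and a round $t$ in phase $j$. Let $Q_{\xi_i}$ be the law of $q_t$ given $\xi_i$. Let $Q_*$ be this law when $\phi_i=0$, which does not depend on $\tau_i$. Put $d=H^2(Q_{\xi_i},Q_*)$, so that $d\le d_i$ by data processing.

The laws of $q_t$ given $y_{ti}=1$ and $y_{ti}=0$ are

$$Q^1=\frac{\mathbb E[\theta_i^jQ_{\xi_i}]}{b_j},\qquad Q^0=\frac{\mathbb E[(1-\theta_i^j)Q_{\xi_i}]}{1-b_j}.$$

Consequently,

$$\begin{aligned}b_jH^2(Q^1,Q^0)&\le2\mathbb E[\theta_i^jd]+4b_j\mathbb Ed\\&\le2\mathbb E[\mathbf 1_{\tau_i\ge j}\,d]+10\cdot2^{-k}\mathbb Ed\\&\le4\mathbb E[\mathbf 1_{\tau_i=j}\,d_i]+10\cdot2^{-k}\mathbb Ed_i.\end{aligned}$$

The first line is by the triangle inequality through $Q_*$ and convexity. The second is by $\theta_i^j\le\mathbf 1_{\tau_i\ge j}+2^{-k}$. The third holds because $d$ is the same for all $\tau_i\ge j$, and $\Pr[\tau_i\ge j]=2\Pr[\tau_i=j]$.

The events $\{\tau_i=j\}$ are disjoint. Applying Lemma A.2 and summing over rounds therefore gives

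$$\mathrm{Adv}\le n(5+k)(4+10k2^{-k})\sum_i\mathbb Ed_i\le5nk\sum_i\mathbb Ed_i.\tag{4}$$

**Step 2: the total distance is small.** Only finitely many inputs can occur, so $O$ has densities $f_\xi$ with respect to a common measure. Put

$$v=\nabla_\phi\ln f_\xi(O)=\mathbb E\Big[\sum_t\psi_t\,\Big|\,O,\xi\Big],\qquad J=\mathbb E[\|v\|_2^2\mid\xi].$$

By Lemma D.1, $J=\sum_t\mathbb E[\langle v,\psi_t\rangle\mid\xi]\le m\sqrt{14\rho J}/k$. Hence $J\le14\rho m^2/k^2$.

Apply the inequality of Lemma A.3 to $\phi_i\mapsto\sqrt{f_\xi(o)}$ and integrate over $o$. This gives $\mathbb Ed_i\le\mathbb Ev_i^2$. By (4) and $m\le nk$,

$$\mathrm{Adv}\le70\rho nm^2/k\le70\rho n^2m\le0.2km.\qquad∎$$

### D.5 Approximate DP

For a round $t$ in phase $j$, let $a_t$ be the weight that $w_t$ puts on $\{i\in S:\tau_i\ge j\}$. Let $a_t'$ be its weight on $\{i\in S:\tau_i=j\}$. Put $\zeta=2^{-0.9k}$.

We have $q_t(x_t)/P_t(x_t)\le1+\langle w_t,y_t\rangle/b_j$. Given $w_t$ and $\xi$, the right side has mean at most $2+2^ka_t$. By Jensen's inequality,

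$$\mathbb E\ln\frac{q_t(x_t)}{P_t(x_t)}\le0.1k+k\Pr[a_t>2\zeta].\tag{5}$$

Given $w_t$ and the set of alive words, those with $\tau_i=j$ form a uniformly random subset. So $a_t'\ge a_t/2$ with conditional probability at least $\frac12$, and

$$\Pr[a_t>2\zeta]\le2\Pr[a_t'>\zeta]\le4\,\mathbb E\frac{a_t'}{\zeta+a_t'}.\tag{6}$$

Define

$$v_i=\sum_{t\text{ in phase }\tau_i}\frac{w_t(i)}{\zeta+a_t'}.$$

This is a function of the output and the lifetimes only. It satisfies $\|v\|_1=\sum_ta_t'/(\zeta+a_t')\le m$ and $\|v\|_\infty\le n$, so $\|v\|_2^2\le n^2k$. By the identity of Lemma A.3,

$$\mathbb E\|v\|_1=\sum_i\mathbb E[v_i\mid\phi_i=0]+\sum_t\mathbb E\langle v,\psi_t\rangle.$$

When $\phi_i=0$, the records are independent of $\tau_i$ and have the same law as given $\tau_i=0$. The latter event has probability at least $\frac12$. Hence $\mathbb E[w_t(i)\mid\phi_i=0]\le2\mathbb Ew_t(i)$.

Since $\Pr[\tau_i=j]\le2^{-k}$ for $j\ge1$, the first sum is at most $2^{1-k}m/\zeta$. Bounding the second by Lemma D.1 gives

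$$\mathbb E\|v\|_1\le m\big(2^{1-0.1k}+3\varepsilon n/\sqrt k+2\delta m\big)\le m/40.$$

Together with (5) and (6), this yields $\mathrm{Adv}\le0.2km$. ∎

## E Deferred Proofs for Per-Model Upper Bounds

### E.1 Analysis of One Layer

**Lemma E.1 (Privacy).** For any fixed base sequence, Algorithm 1 is $O(B\ln^{3/2}T/h)$-DP.

*Proof.* Treat the handicaps as public. Replacing $x_s$ changes only $g_s$, by at most $2B$ in each coordinate. So every score and every $M_t$ has sensitivity $2B/h$. By Appendix B, the alarms of one epoch cost $O(B\ln T/h)$, its selection costs $8B/h$, and its counter costs $O(B\ln^{3/2}T/h)$.

Consider the transcript of all firing times, selections and released counts. Its likelihood is a product over epochs, and each factor depends only on the records of its epoch. For a fixed transcript, replacing one record therefore changes only one factor. ∎

For the utility analysis, fix the records $x_1,\dots,x_m$ and the base sequence. The *gain of the layer* over a set of rounds is the sum of $\ln(\langle w'_t,z_t\rangle/\langle w_t,z_t\rangle)$ over those rounds.

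Call an epoch *accurate* if all its alarm noises, drawn in advance, have magnitude at most $\frac14$. This event has probability at least $1-\beta$ and is independent of the handicaps. In an accurate epoch, an alarm must fire when $M_t$ is at least $\frac12$ above its threshold. It cannot fire when $M_t$ is more than $\frac12$ below. Also, every score moves by at most $B/h\le\frac12$ per round.

**Lemma E.2 (Catches pay in expectation).** Consider an epoch with a given start $t_0<m$. Let $\Gamma$ be its gain, and let $F$ be the event that its first alarm fires. Then

$$\mathbb E\Gamma\ge h\,(c\Pr[F]-\beta).$$

*Proof.* On $F$, let $Y=\sum_{t_1<t\le t_2}g_t(\hat\imath)$, with $t_2=m$ if the second alarm never fires. Otherwise let $Y=0$. The triple $(t_1,\hat\imath,t_2)$ is independent of the counter noise. Conditioning on it and applying Lemma B.1 gives

$$\mathbb E\Gamma\ge\mathbb EY_+-ch\Pr[F],\tag{7}$$

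where we used $\ln2+ch/2\le ch$.

We compare both terms of (7) with one deterministic quantity. Define

$$\Lambda_t(i)=\frac\beta N\exp\Big(\frac1h\max_{t_0\le t'\le t}\ \sum_{t_0<s\le t'}g_s(i)\Big).$$

The largest score of model $i$ up to time $t$ is $\ln(\Lambda_t(i)/E_i)$. Let $t^*$ be the first time at which $\sum_i\Lambda_t(i)\ge1$, or $m$ if there is none. Write $\Lambda_i=\Lambda_{t^*}(i)$ and $\Lambda=\sum_i\Lambda_i$. The sum starts at $\beta$ and grows by a factor of at most $e^{1/2}$ per round, so $\beta\le\Lambda\le2$.

*The probability of a catch.* We claim that

$$\Pr[F]\le3\Lambda.\tag{8}$$

This is trivial if $\Lambda\ge1$. Otherwise $t^*=m$, and an accurate alarm can fire only if $E_i\le e^{1/2}\Lambda_i$ for some $i$. Thus $\Pr[F]\le\beta+e^{1/2}\Lambda\le3\Lambda$.

*The probability of a profitable catch.* Define the disjoint events

$$\mathcal E_i=\big\{e\beta/N<E_i\le e^{-4}\Lambda_i\big\}\cap\big\{E_j>e\Lambda_j\text{ for all }j\ne i\big\}.$$

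On $\mathcal E_i$, the score of $i$ starts below $-1$ and reaches $4$ by time $t^*$. All other scores stay below $-1$ through time $t^*$. Using $\Lambda\le2$ and $1-e^{-x}\ge x/2$ on $[0,1]$,

$$\sum_i\Pr[\mathcal E_i]\ge e^{-2e}\big(\tfrac12e^{-4}\Lambda-e\beta\big).$$

Suppose that $\mathcal E_i$ holds and the epoch is accurate. Then both alarms fire by time $t^*$, with

$$-\tfrac12\le\sigma_{t_1}(i)\le1,\qquad\sigma_{t_2}(i)\ge\tfrac52.$$

So $Y\ge\frac32h$ if $\hat\imath=i$. This selection has probability at least $e^{-1}/(e^{-1}+W)$, where $W=\sum_{j\ne i}(\Lambda_j/E_j)^2$. By memorylessness,

$$\mathbb E[W\mid\mathcal E_i]=\sum_{j\ne i}\Lambda_j^2\int_0^\infty\frac{e^{-x}\,dx}{(e\Lambda_j+x)^2}\le\frac\Lambda e\le\frac2e.$$

By Jensen's inequality, $\hat\imath=i$ with conditional probability at least $\frac13$. The epoch is accurate with probability at least $\frac12$, so

$$\mathbb EY_+\ge\frac h4\sum_i\Pr[\mathcal E_i]\ge h(6c\Lambda-\beta)\ge h(2c\Pr[F]-\beta).$$

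Here the second step is by $e^{-4-2e}/8\ge6c$, and the third is by (8). Substituting into (7) proves the lemma. ∎

**Lemma E.3 (One layer).** Put $D=4+\ln(N/\beta^2)$. Fix a model $i$, and let $R$ and $R'$ be the regrets against $u_i$ of the base and output sequences. Then

$$\mathbb ER'\le R-\frac c{2D}(R-hD)_++\beta hT.$$

*Proof.* Let $K$ count the epochs whose first alarm fires. There are at most $T$ epochs, each with fresh randomness. Summing Lemma E.2 over them gives

$$R-\mathbb ER'\ge ch\,\mathbb EK-\beta hT.$$

With probability at least $1-3\beta T\ge\frac12$, every epoch is accurate and has $M_{t_0}\le0$ and $E_i\le1/\beta$. On this event no score exceeds $4$ within its epoch. So model $i$ gains at most $h(4+\ln(NE_i/\beta))\le hD$ in each epoch.

There are at most $K+1$ epochs, so $R=\sum_tg_t(i)\le(K+1)hD$ on this event. Since $R$ is deterministic and $K\ge0$, we get $\mathbb EK\ge\frac12(R/(hD)-1)_+$. ∎

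### E.2 Stacking the Layers

**Proposition E.4.** Suppose that $\ln N\le2T$ and $\varepsilon,\sqrt\rho\ge T^{-3}$. For a sufficiently large constant $C'$, let

$$h_0=\frac{C'BD\ln^{3/2}T}{\varepsilon}\qquad\text{or}\qquad h_0=\frac{C'B\sqrt D\ln^{3/2}T}{\sqrt\rho}.$$

There is an $\varepsilon$-DP (respectively, $\rho$-zCDP) online procedure that turns any public base sequence in $\mathcal W$ into another sequence in $\mathcal W$. If the base has regret $R$ against $u_i$, the output has expected regret at most $\min\{R+1,\,2h_0D\}$ against $u_i$.

*Proof.* Let $s\ge0$ be the least integer with $2^sh_0\ge T$. For $h=2^sh_0,\dots,2h_0,h_0$ in turn, stack $L=\lceil4D/c\rceil$ layers of scale $h$.

A layer does not influence the layers below it. We may therefore condition on its entire base sequence, both for privacy and for utility. By Lemma E.1 and composition, the stack has pure privacy parameter $O(LB\ln^{3/2}T/h_0)$ and zCDP parameter $O(LB^2\ln^3T/h_0^2)$. For large $C'$, the relevant parameter is at most $\varepsilon$ or $\rho$.

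Our assumptions make $L$ and all scales polynomial in $T$ and $C$. So for a sufficiently large $C$, the terms $\beta hT$ sum to at most $1$ over all layers. Lemma E.3 then gives the bound $R+1$.

Let $\bar R$ and $\bar R'$ be the expected regrets before and after a layer. By Lemma E.3 and Jensen's inequality,

$$(\bar R'-hD)_+\le\Big(1-\frac c{2D}\Big)(\bar R-hD)_++\beta hT.$$

Suppose that the expected regret is at most $4hD$ when scale $h$ begins. When that scale ends, it is at most

$$hD+3e^{-2}hD+1\le2hD,$$

which is the same hypothesis for scale $h/2$. The hypothesis holds at the first scale, because $R\le TB\le TD$. The final bound is $2h_0D$. ∎

### E.3 Proof of Theorem 3

(a) If $\ln N>2T$, or if $\varepsilon$ (respectively, $\sqrt\rho$) is below $T^{-3}$, use uniform weights. Their regret is at most $T\ln N$, which is within the claimed bound. Otherwise apply Proposition E.4 to uniform weights. Both $B$ and $D$ are $O(\ln(NT))$, and passing from $u_i$ to model $i$ costs at most $1$.

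(b) Pad a finite list by repetition, and let $\pi_i=1/(i(i+1))$. If $\varepsilon$ (respectively, $\sqrt\rho$) is below $1/T$, the constant weights $\pi$ suffice.

Otherwise let $J=\lceil\log_2T\rceil$ and $N_j=\lfloor e^{2^j}\rfloor$. Start with all weight on model $1$. For $j=0,\dots,J$, do the following.

1. Mix the current weights with the uniform weights on $[N_j]$, at rate $1/(2T)$.
2. Apply Proposition E.4 to the first $N_j$ models, with budget $\varepsilon/(J+1)$ or $\rho/(J+1)$.

Finally, mix with $\pi$ at rate $1/(2T)$. Privacy follows by composition.

The final mixing guarantees regret $O(T\ln(iT))$ against every $i$. For $i>N_J$ we have $T\le\ln i$, so this already proves the claim.

For $i\le N_J$, take the least $j$ with $i\le N_j$. Then $\ln N_j\le2\ln i+1$. After stage $j$, Proposition E.4 bounds the expected regret against model $i$ by

$$O\Big(\frac{\ln^3(iT)\ln^{5/2}T}{\varepsilon}\Big)\qquad\text{or}\qquad O\Big(\frac{\ln^{5/2}(iT)\ln^2T}{\sqrt\rho}\Big).$$

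Each later mixing and each later application of the proposition adds at most $1$. These add $O(\ln T)$ in total, which completes the proof. ∎
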